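\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assumpt}{Assumption}
\newtheorem{rmk}{Remark}

\title{Constraint Dissolving: A Short Proof of Exactness\\ under Constant Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constraint dissolving approach replaces the minimization of $f$ subject to $c(x)=0$ by the unconstrained minimization of $h=f\circ\A+\frac{\beta}{2}\norm{c}^2$. The main theorem behind the package \textsf{CDOpt} of Xiao, Hu, Liu and Toh states that, under a constant rank condition and for $\beta$ above an explicit threshold, the two problems have the same first-order and second-order stationary points in an explicit neighborhood of the feasible set.

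We derive both statements from one inequality, $\inner{y-\A(y),\nabla h(y)}\ge 0$. Its strict form excludes infeasible stationary points, and its quadratic term at a stationary point bounds $\nabla^2h$ from below by its tangential part. The proof neither iterates $\A$ nor computes $\nabla^2h$. It covers the whole original neighborhood, and it shows that one of the two quotients in the original threshold can be deleted.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

This paper concerns the equality constrained problem
\begin{equation}\label{OCP}\tag{OCP}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\quad x\in\M:=\{x\in\R^n: c(x)=0\}
\end{equation}
and its constraint dissolving function
\begin{equation}\label{CDF}\tag{CDF}
h(x):=f(\A(x))+\frac{\beta}{2}\norm{c(x)}^2 .
\end{equation}
Here $f:\R^n\to\R$, $c:\R^n\to\R^p$ and $\A:\R^n\to\R^n$. Writing $DF$ for the Jacobian of a mapping $F$, we adopt the setting of Xiao, Hu, Liu and Toh \cite{cdopt}.

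\begin{assumpt}[Blanket assumptions]\label{A1}\leavevmode
\begin{enumerate}
\item $f$ is differentiable, and $f$, $Dc$ and $D\A$ are locally Lipschitz continuous.
\item $Dc$ has constant rank $p'\ge1$ on a neighborhood of $\M$.
\item Every $z\in\M$ satisfies $\A(z)=z$ and $Dc(z)D\A(z)=0$.
\end{enumerate}
\end{assumpt}

Differentiability of $f$ and the condition $p'\geq 1$ are implicit in \cite{cdopt}, whose definitions involve $\nabla f$ and the $p'$-th singular value of $Dc$. The main result of that paper \cite[Theorems 1 and 2]{cdopt} attaches to each $x\in\M$ a closed ball $\Omega_x$ and a threshold $\tilde\beta_x$, both recalled below. It asserts that for $\beta>\tilde\beta_x$, \ref{OCP} and \ref{CDF} have the same first-order stationary points in $\Omega_x$, and also the same second-order stationary points when the data are twice differentiable.

\subsection{Existing approaches}

A penalty of the form \ref{CDF} was introduced for the Stiefel manifold by Xiao and Liu \cite{expen}. Xiao, Liu and Toh \cite{xlt} treated general constraints with $p'=p$, using a threshold built from Lipschitz constants, including that of $\nabla(f\circ\A)$. The constant rank condition and the threshold $\tilde\beta_x$, which involves only values of the data and of their first derivatives, come from \cite{cdopt}.

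The proof in \cite{cdopt} uses separate mechanisms for the two orders, and $\tilde\beta_x$ contains one quotient for each. At first order, $\nabla h(y)$ is paired with $y-\A(y)$. At second order, one implication uses a formula for $\nabla^2h$. The other is proved by contradiction, through the limit $\A^\infty$ of the iterates of $\A$. This requires the quadratic decrease of $\norm{c}$ under $\A$, the convergence of the iterates with a bound on their displacement, and the monotonicity of $h$ along them. Several of these ingredients are taken from \cite{xlt}.

Later work has mainly varied the class of problems. The paper \cite{convex} adds a closed convex constraint set, for $\nabla f$ locally Lipschitz and $\beta$ sufficiently large. Generalized orthogonality constraints are studied in \cite{goocp} and rank constraints in \cite{rank}. For the generalized Stiefel manifold and one particular cubic mapping $\A$, Jiang et al.\ \cite[Proposition 3.11]{slep} obtain the second-order statement without iteration, by computing the tangential, mixed and normal blocks of $\nabla^2h$ from its closed form. These arguments suggest the following question.
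\begin{quote}\it
Does the inequality that gives the first-order equivalence already contain the second-order equivalence?
\end{quote}

\subsection{Contributions}

We show that it does, and obtain a proof whose only ingredient beyond Taylor's formula and linear algebra is the rank theorem.
\begin{itemize}
\item {\bf One inequality for both orders.} At a feasible stationary point $z$, put $P=D\A(z)$ and $H=\nabla^2h(z)$. The quadratic term of $\inner{y-\A(y),\nabla h(y)}\ge0$ is $\inner{v-Pv,Hv}\ge0$. Replacing $v$ by $v+Pv$ turns this into $H\succeq P^\top HP$. This step, which we have not seen in earlier work, replaces both the theory of $\A^\infty$ and the computation of Hessian blocks.
\item {\bf One estimate for the threshold.} A single Taylor estimate, applied to $c$ and to $\A$, establishes that inequality on all of $\Omega_x$.
\item {\bf No loss of strength.} The theorems hold above a finite threshold $\beta_x^*\le\tilde\beta_x$, obtained by deleting the quotient that involves $\A\circ\A$. We also settle the endpoint $\beta=\tilde\beta_x$, which the statement of \cite[Theorem 2]{cdopt} allows. There one inclusion holds (Theorem \ref{T2}) and the other is false in general (Remark \ref{R1}).
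\end{itemize}
The test direction $y-\A(y)$ and the quotient that we retain are due to \cite{cdopt}, and Theorem \ref{T1} is deduced from them as it is there. Expansion about a nearest feasible point is used throughout \cite{xlt,cdopt}. Lemma \ref{L1} is known \cite[Lemmas 3.5--3.7]{xlt}, \cite[Lemmas 3.1 and 3.2]{convex}, and we include its proof.

\subsection{Organization}

Section 2 fixes the notation and the neighborhood $\Omega_x$. Section 3 contains the complete proof, followed by two remarks that the proof does not use. Section 4 concludes.

\section{Notations, definitions, and constants}

\subsection{Notations}

We use the Euclidean norm and the induced operator norm, and $\sigma_k(B)$ is the $k$-th largest singular value of $B$. The matrices $J_c$ and $J_\A$ of \cite{cdopt} are $(Dc)^\top$ and $(D\A)^\top$. For $z\in\M$, let $\T_z:=\ker Dc(z)$.

The rank theorem \cite[Section 8.6.2]{zorich} states that a $C^1$ mapping of constant rank near a point becomes linear after local $C^1$ changes of coordinates in its source and target. Applied to $c$, it provides for each $z\in\M$ and $t\in\T_z$ a curve
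\begin{equation}\label{curve}
\gamma(s)=z+st+o(s),\qquad \gamma(s)\in\M\ \text{ for small }|s|.
\end{equation}

\subsection{Definitions}

\begin{defin}
A point $z\in\M$ is a \emph{first-order stationary point} of \ref{OCP} if $\nabla f(z)\perp\T_z$. Equivalently, $\nabla\ell(z)=0$, where $\ell:=f-\inner{\lambda,c}$ and $\lambda:=(Dc(z)^\top)^\dagger\nabla f(z)$ is the least squares multiplier. It is a \emph{second-order stationary point} if, in addition, $\inner{t,\nabla^2\ell(z)t}\ge0$ for all $t\in\T_z$.
\end{defin}

\begin{defin}
A point $y\in\R^n$ is a \emph{first-order stationary point} of \ref{CDF} if $\nabla h(y)=0$, and a \emph{second-order stationary point} if, in addition, $\nabla^2h(y)\succeq0$.
\end{defin}

\subsection{Constants}

Fix $x\in\M$ and put $\sigma:=\sigma_{p'}(Dc(x))>0$. Let $\Theta_x$ be a closed ball about $x$, of radius $\rho>0$, on which $\sigma_{p'}(Dc)\ge\sigma/2$. We need the following finite constants, where $F$ stands for either $c$ or $\A$:
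\begin{itemize}
\item $M_f:=\sup_{y\in\Theta_x}\norm{\nabla f(\A(y))}$ and $M_F:=\sup_{y\in\Theta_x}\norm{DF(y)}$;
\item $L_F$, the Lipschitz constant of $DF$ on $\Theta_x$;
\item $\kappa_F:=L_F(1+M_\A)+\frac12M_FL_\A$.
\end{itemize}
Let $\Omega_x$ be the closed ball about $x$ of any radius $\varepsilon>0$ such that
\begin{equation}\label{radius}
\varepsilon\le\rho/2\qquad\text{and}\qquad\kappa_c\,\varepsilon\le\sigma/7 .
\end{equation}
The ball of \cite[Section 2.3]{cdopt} is one such choice. Indeed, its radius satisfies $\varepsilon\le\rho/2$, $L_c(1+M_\A)\varepsilon\le\sigma/32$ and $M_cL_\A\varepsilon\le\sigma/5$ by definition, and $\frac1{32}+\frac1{10}<\frac17$.

As in \cite{cdopt}, second-order statements require one more hypothesis.

\begin{assumpt}[Second-order differentiability]\label{A2}
Each of $f$, $c$ and $\A$ is twice differentiable.
\end{assumpt}

\section{Theoretical Properties}

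We differentiate the two terms of $h$ along the residual $r(y):=y-\A(y)$. By the chain rule, $\inner{r(y),\nabla h(y)}=\beta a(y)+b(y)$, where
\[
a(y):=\inner{Dc(y)r(y),\,c(y)},\qquad b(y):=\inner{D\A(y)r(y),\,\nabla f(\A(y))}.
\]
Section 3.1 estimates $a$ and $b$, Section 3.2 chooses $\beta$ so that $\beta a+b\ge0$, and Section 3.3 draws the consequences.

\subsection{Theoretical properties of $\A$}

\begin{lem}\label{L1}
For $z\in\M$, the matrix $P=D\A(z)$ satisfies $P^2=P$ and $\operatorname{range}(P)=\T_z$.
\end{lem}

\begin{proof}
Since $Dc(z)P=0$, the range of $P$ lies in $\T_z$. Differentiating $\A(\gamma(s))=\gamma(s)$ along \eqref{curve} gives $Pt=t$ for every $t\in\T_z$.
\end{proof}

\begin{lem}\label{L2}
For $y\in\Omega_x$ and $d=\operatorname{dist}(y,\M)$,
\[
a(y)\ge\frac{\sigma^2}{8}\,d^2\qquad\text{and}\qquad|b(y)|\le M_f\kappa_\A\,d^2 .
\]
\end{lem}

\begin{proof}
Let $z$ be a point of $\M$ nearest to $y$, and put $u=y-z$ and $P=D\A(z)$. Then $\norm{u}=d\le\varepsilon\le\rho/2$, so the segment $[z,y]$ lies in $\Theta_x$. As $r(z)=0$ and $Dr(z)=I-P$, we have $\norm{r(y)}\le(1+M_\A)d$ and $\norm{r(y)-(I-P)u}\le\frac12L_\A d^2$. Hence, for $F\in\{c,\A\}$,
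\begin{equation}\label{taylor}
\norm{DF(y)r(y)-DF(z)(I-P)u}\le L_Fd\norm{r(y)}+M_F\norm{r(y)-(I-P)u}\le\kappa_Fd^2 .
\end{equation}

For $F=\A$ we have $DF(z)(I-P)=P-P^2=0$, which gives the bound on $b$.

For $F=c$ we have $DF(z)(I-P)u=Dc(z)u=:w$. Along each curve \eqref{curve}, $\norm{y-\gamma(s)}^2$ is minimal at $s=0$. Thus $u\perp\ker Dc(z)$, and so $\norm{w}\ge\sigma d/2$. By \eqref{radius}, $\kappa_cd^2\le\frac27\norm{w}$. From \eqref{taylor}, Taylor's formula and $L_c\le\kappa_c$,
\[
\norm{Dc(y)r(y)-w}\le\tfrac27\norm{w},\qquad\norm{c(y)-w}\le\tfrac12L_cd^2\le\tfrac17\norm{w}.
\]
Therefore $a(y)\ge\left(1-\frac27-\frac17-\frac2{49}\right)\norm{w}^2\ge\frac12\norm{w}^2\ge\sigma^2d^2/8$.
\end{proof}

\subsection{Selection of the penalty parameter}

\begin{defin}
The threshold at $x$ is
\[
\beta_x^*:=\sup_{y\in\Omega_x\setminus\M}\max\left\{-\frac{b(y)}{a(y)},\,0\right\}.
\]
\end{defin}

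In our notation, the threshold of \cite[Definition 4]{cdopt} reads
\begin{equation}\label{old}
\tilde\beta_x=\sup_{y\in\Omega_x\setminus\M}\max\left\{\frac{2\big(f(\A(\A(y)))-f(\A(y))\big)}{\norm{c(y)}^2-\norm{c(\A(y))}^2},\ -\frac{b(y)}{a(y)},\ 0\right\},
\end{equation}
so $\beta_x^*\le\tilde\beta_x$. Moreover, Lemma \ref{L2} gives
\[
\beta_x^*\le\frac{8M_f\kappa_\A}{\sigma^2}=\frac{(12M_\A+8)L_\A M_f}{\sigma^2}<\infty .
\]
The bound on $\tilde\beta_x$ in \cite[Proposition 4]{cdopt} is at least $(24M_\A+8)L_\A M_f/\sigma^2$, so parameters above that bound are covered as well.

By Lemma \ref{L2}, $a>0$ on $\Omega_x\setminus\M$, while $a=b=0$ on $\M$. The definition of $\beta_x^*$ therefore yields
\begin{equation}\label{key}
\inner{r(y),\nabla h(y)}\ \ge\ (\beta-\beta_x^*)\,a(y)\ \ge\ 0\qquad\text{for all }y\in\Omega_x\text{ and }\beta\ge\beta_x^* .
\end{equation}

\subsection{Relationships between \ref{OCP} and \ref{CDF}}

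\begin{theo}\label{T1}
For every $\beta$, \ref{OCP} and \ref{CDF} have the same first-order stationary points in $\M$. If $\beta>\beta_x^*$, and in particular if $\beta>\tilde\beta_x$, they have the same first-order stationary points in $\Omega_x$.
\end{theo}

\begin{proof}
For $z\in\M$ we have $\nabla h(z)=D\A(z)^\top\nabla f(z)$. By Lemma \ref{L1}, this vanishes exactly when $\nabla f(z)\perp\T_z$. If $\beta>\beta_x^*$, then \eqref{key} shows that $\nabla h\ne0$ on $\Omega_x\setminus\M$.
\end{proof}

\begin{theo}\label{T2}
Let Assumption \ref{A2} hold. If $\beta\ge\beta_x^*$, then \ref{OCP} and \ref{CDF} have the same second-order stationary points in $\Omega_x\cap\M$. If $\beta>\beta_x^*$, and in particular if $\beta>\tilde\beta_x$, they have the same second-order stationary points in $\Omega_x$.
\end{theo}

\begin{proof}
By Theorem \ref{T1}, it suffices to consider a point $z\in\Omega_x\cap\M$ that is first-order stationary for both problems. Put $H=\nabla^2h(z)$ and $P=D\A(z)$. The functions $h$ and $\ell$ agree on $\M$, and both have zero gradient at $z$. Comparing their second-order expansions along \eqref{curve} gives
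\[
\inner{t,Ht}=\inner{t,\nabla^2\ell(z)t}\qquad\text{for all }t\in\T_z .
\]
So it remains to show that $H\succeq0$ whenever $H$ is positive semidefinite on $\T_z$.

Both $r$ and $\nabla h$ vanish at $z$. If $z+sv\in\Omega_x$ for all small $s>0$, then \eqref{key} gives
\[
\inner{v-Pv,\,Hv}=\lim_{s\downarrow0}\frac{\inner{r(z+sv),\nabla h(z+sv)}}{s^2}\ge0 .
\]
Since $\Omega_x$ is a ball, such directions $v$ include an open half-space, even when $z$ lies on the boundary. The left side is even and continuous in $v$, so it is nonnegative for all $v\in\R^n$. Now replace $v$ by $v+Pv$. As $P^2=P$ and $H$ is symmetric,
\[
0\le\inner{v-Pv,\,H(v+Pv)}=\inner{v,Hv}-\inner{Pv,HPv}.
\]
Since $Pv\in\T_z$, the claim follows.
\end{proof}

\begin{rmk}[The endpoint]\label{R1}
Neither condition on $\beta$ in Theorem \ref{T2} can be weakened in general. On $\R^2$, take
\[
f(y)=-y_2,\qquad c(y)=y_2,\qquad\A(y)=(y_1,y_2^2).
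\]
Both quotients in \eqref{old} are identically $2$, so $\beta_x^*=\tilde\beta_x=2$, and $h(y)=(\frac\beta2-1)y_2^2$. Every feasible point is second-order stationary for \ref{OCP}, but none is so for \ref{CDF} when $\beta<2$. When $\beta=2$ we have $h\equiv0$, so every infeasible point is second-order stationary for \ref{CDF}. Thus, for the passage from \ref{CDF} to \ref{OCP}, the hypothesis $\beta\ge\tilde\beta_x$ of \cite[Theorem 2]{cdopt} must be read as strict, as it is in \cite[Theorem 1]{cdopt}, on which that passage relies.
\end{rmk}

\begin{rmk}[Local minimizers]\label{R2}
The conclusion of \cite{cdopt} also mentions local minimizers, although its theorems do not. For $\beta>\beta_x^*$, these too coincide in the interior of $\Omega_x$. A local minimizer of $h$ there is feasible by Theorem \ref{T1}, and $h=f$ on $\M$, so it is a local minimizer of \ref{OCP}.

The converse follows from \eqref{key} by a standard Lyapunov argument. In the proof of Lemma \ref{L2} we have $\frac37\sigma d\le\norm{c(y)}\le M_cd$. Hence there are $\mu,C>0$ with $a\ge\mu\norm{c}^2$ and $\norm{r}\le C\norm{c}$ on $\Omega_x$. Solve $\dot y=-r(y)$ with $y(0)=y_0$. While the solution stays in $\Omega_x$, the function $h$ does not increase along it, and $\frac{d}{ds}\norm{c(y)}^2=-2a(y)$. So $\norm{c(y(s))}\le e^{-\mu s}\norm{c(y_0)}$, and the path has length at most $C\norm{c(y_0)}/\mu$. Now let $z$ be a local minimizer of \ref{OCP} in the interior of $\Omega_x$. For $y_0$ near $z$, the path stays in $\Omega_x$ and converges to a point $y_\infty\in\M$, with $y_\infty\to z$ as $y_0\to z$. Hence $h(y_0)\ge h(y_\infty)=f(y_\infty)\ge f(z)=h(z)$ for all $y_0$ sufficiently near $z$.
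\end{rmk}

\section{Conclusion}

Once $\beta\ge\beta_x^*$, the derivative of the constraint dissolving function in the direction $\A(y)-y$ is nonpositive throughout $\Omega_x$, and for $\beta>\beta_x^*$ it is negative at every infeasible point. Together with the fact that $D\A$ is a projection onto the tangent space at feasible points, this gives the equivalence of \ref{OCP} and \ref{CDF} at both orders. In particular, the quotient involving $\A\circ\A$, which \textsf{CDOpt} samples when it selects $\beta$, is not needed for these guarantees.

\end{document}
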